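\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weights Alone Accelerate Sampled Regret Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lerer, and Brown (2022) choose the weight of each regret matching iterate by a line search and prove convergence to equilibrium at rate $O(1/\sqrt T)$. We show that a different line search, which overshoots its minimum by a random amount, gives rate $\tilde O(1/T)$ in every normal-form game, with constants polynomial in the numbers of players and actions. The players still run ordinary sampled regret matching, no weight is ever revised, and each weight takes nearly linear time to compute. With a second rule, weights within one percent of uniform give logarithmic weighted regret, even if the game changes at every iteration. We also prove that the original rule cannot beat $1/\sqrt T$, and that without sampling no weighting can.
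\end{abstract}

\section{Introduction}

Regret matching is a standard way to approximate equilibria of games that are too large to write down. In its sampled form, an iteration draws one joint action and evaluates only its unilateral deviations. It is therefore affordable even with many players and expensive payoffs. Practical variants often weight the iterates by a fixed schedule (Tammelin 2014; Brown and Sandholm 2019).

Zhang, Lerer, and Brown (2022) introduced \emph{greedy weights}, which picks each weight after seeing the iterate. They observed large speedups under sampling. Their main theorem, however, gives only the $O(1/\sqrt T)$ rate of uniform weights, and they asked whether other dynamic weightings could do better.

We answer this question with \textbf{overshooting weights}. We keep regret matching, start it from a small random vector, and change the line search. The error falls from $D/\sqrt T$ to $\tilde O(D\min\{1/\sqrt T,\sqrt d/T\})$, where $d$ is the number of regrets tracked and $D$ bounds the norm of one regret vector (Theorem~\ref{thm:main}). This holds for both external and internal regret. A related rule needs only nearly uniform weights and allows the game to change (Theorem~\ref{thm:uniform}). Lower bounds show that both sampling and a change of line search are needed (Theorem~\ref{thm:lower}).

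Fast rates are known under stronger feedback. Work on optimistic learning (Syrgkanis et al.\ 2015; Daskalakis, Fishelson, and Golowich 2021; Anagnostides et al.\ 2022) has recently reached constant regret in general games (Liu, Farina, and Ozdaglar 2026; Abbadi, Laraki, and Mertikopoulos 2026; Ha and Luo 2026). A predictive modification of regret matching attains rate $O(1/T)$ in two-player zero-sum games (Zhang, Anagnostides, and Sandholm 2025). Ellipsoid methods find exact correlated equilibria (Papadimitriou and Roughgarden 2008; Jiang and Leyton-Brown 2015). All of these use expected payoffs under mixed policies, which in a black-box game cost exponentially many queries in the number of players. With queries at pure actions and polynomial dependence on the number of players, the best published rate we know is $O(1/\sqrt T)$ (Goldberg and Roth 2016; Hart and Nisan 2018).

Our proof rests on the observation that sampled regret matching preserves an explicit measure on regret vectors, and that this measure does not depend on the game. Several ingredients have precedents. Volume preservation was used for continuous-time learning by Mertikopoulos, Papadimitriou, and Piliouras (2018). Moving along a line until an exponentially distributed energy budget runs out comes from rejection-free Monte Carlo (Peters and de With 2012). Comparing a lightly steered random walk with a Gaussian comes from online discrepancy theory (Alweiss, Liu, and Sawhney 2021; Liu, Sah, and Sawhney 2022). Dwivedi et al.\ (2019) showed that mild online thinning of independent samples beats the Monte Carlo rate. Here, unlike in those discrepancy results, the law of the next vector depends on the state of the walk.

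\section{Notation and Background}

There are $n$ players. Player $i$ has an action set $A_i$ with $2\le|A_i|\le m$ and a payoff function $u_i$ on $A=\prod_iA_i$, with values in $[0,\Delta]$. We write $v_+$ for the coordinatewise positive part and $\|\cdot\|$ for the Euclidean norm. The notation $\tilde O$ hides logarithmic factors.

\subsection{Equilibria in Games}

The \emph{external} and \emph{internal} regret vectors of a joint action $a$ are, respectively,
\[
r(a)_{i,c}=u_i(c,a_{-i})-u_i(a),\qquad
r(a)_{i,b,c}=\one[a_i=b]\,\big(u_i(c,a_{-i})-u_i(a)\big)\quad(b\ne c).
\]
We treat both at once. Let $d$ be the number of coordinates, so that $2\le d\le nm$ in the first case and $2\le d\le nm^2$ in the second. Let $D>0$ be a known bound on $\|r(a)\|$. The value $D=\Delta\sqrt{nm}$ always works. The \emph{error} of a distribution $\pi$ on $A$ is
\[
\epsilon(\pi)=\Big\|\Big(\sum_a\pi(a)r(a)\Big)_+\Big\|.
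\]
With external regret, $\pi$ is an $\epsilon(\pi)$-coarse correlated equilibrium (CCE), and in a two-player zero-sum game its marginals form a $2\epsilon(\pi)$-Nash equilibrium. With internal regret, $\pi$ is a $\sqrt m\,\epsilon(\pi)$-correlated equilibrium (CE).

\subsection{Regret Minimization}

Regret matching (Blackwell 1956; Hart and Mas-Colell 2000) keeps a vector $R\in\mathbb R^d$ of accumulated regrets. Each player $i$ independently plays $b$ with probability proportional to a score $\tau_{i,b}(R)$.

For external regret, $\tau_{i,b}(R)=(R_{i,b})_+$. For internal regret, the player uses the stationary distribution of the Markov chain on $A_i$ with transition rates $(R_{i,b,c})_+$. By the Markov chain tree theorem (Anantharam and Tsoucas 1989), the scores
\[
\tau_{i,b}(R)=\sum_{\mathcal T}\ \prod_{(c\to c')\in\mathcal T}(R_{i,c,c'})_+
\]
satisfy the balance equations of this chain, where $\mathcal T$ ranges over the spanning trees on $A_i$ with all edges directed toward $b$. The tree formula is needed only in the analysis, as in Anagnostides et al.\ (2022). This is the form of internal regret matching that satisfies Blackwell's condition. We do not analyze the variant with inertia that Zhang, Lerer, and Brown use in their experiments.

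In both cases the joint action $a$ has probability
\[
x_R(a)=\frac{\tau_a(R)}{\tau(R)},\qquad \tau_a=\prod_i\tau_{i,a_i},\qquad \tau=\sum_a\tau_a,
\]
provided that $\tau(R)>0$.

Greedy weights starts from a random joint action with weight $1$. When the total weight is $W$ and the new regret vector is $r$, it picks the weight $w\ge0$ that minimizes $\|(R+wr)_+\|^2/(W+w)^2$. The argument for Theorem~1 of Zhang, Lerer, and Brown (2022) bounds the error of the weighted average by $D/\sqrt T$, in root mean square when actions are sampled.

\section{Overshooting Weights}

Exact minimization can stall. Near a minimum every step is short, so the total weight grows too slowly to dilute early mistakes. Algorithm~\ref{alg:main} instead minimizes the cumulative potential
\[
\Phi(R)=\tfrac12\|R_+\|^2
\]
plus a linear charge on the weight. It then continues past the minimum until this objective has risen by a random amount.

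\begin{algorithm}[ht]
\caption{Overshooting Weights}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, failure probability $\delta$, bound $D$
\STATE $\lambda\gets\ln(8dT/\delta)$ and $\eta\gets1/(2\sqrt d)$
\STATE Draw $R^0$ uniformly from $[\eta,2\eta]^d$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw $a^t\sim x_{R^{t-1}}$ and set $r^t\gets r(a^t)/D$
\STATE Let $G(w)=\Phi(R^{t-1}+wr^t)+\lambda w$
\STATE Draw an independent exponential variable $\xi_t$ with mean $1$
\STATE $w_t\gets\max\{w\ge0:\ G(w)\le\min_{v\ge0}G(v)+\xi_t\}$
\STATE $R^t\gets R^{t-1}+w_tr^t$
\ENDFOR
\STATE \textbf{return} $\bar\pi$, the average of $a^1,\dots,a^T$ with weights $w_1,\dots,w_T$
\end{algorithmic}
\end{algorithm}

The function $G$ is convex and piecewise quadratic with at most $nm$ breakpoints. Sorting them gives $w_t$ in $O(nm\log(nm))$ operations, with no further payoff queries. Apart from the output, the only state is $R^t$.

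\begin{theorem}\label{thm:main}
Fix any normal-form game, either notion of regret, $T\ge1$ and $\delta\in(0,1)$. Let $\lambda=\ln(8dT/\delta)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\epsilon(\bar\pi)\ \le\ 576\,D\,\frac{\lambda\sqrt{\min\{T,\,d\lambda\}}}{T}.
\]
\end{theorem}

For every $T$ this is at most $O(\lambda)$ times the earlier bound $D/\sqrt T$. For $T\ge d$ it is smaller by a factor of $\sqrt{T/d}$, up to logarithms. No constant depends on a condition number of the game.

The proof is in Appendix~\ref{app:main}. Its starting point is that playing $a$ does not change the score of $a$: we have $\tau_a(R+wr(a))=\tau_a(R)$ for all $w$. Sampled regret matching with constant weights therefore preserves the measure $\tau(R)\,dR$. The overshoot is designed so that, up to a correction we can control, the preserved measure becomes $\tau(R)e^{-\Phi(R)}dR$. This measure has Gaussian tails in the positive regrets. As a result $\|R^t_+\|$ stays below $O(\sqrt{d\lambda})$ while the total weight grows like $T/\lambda$.

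\section{Extensions and Limits}

\subsection{Nearly Uniform Weights and Changing Games}

One might suspect that the speedup requires all but discarding the unfavorable iterates, or that it requires learning a fixed game. Neither is so.

\begin{theorem}\label{thm:uniform}
Fix the action sets, either notion of regret, $D$, $T\ge1$, $\delta\in(0,1)$ and $\theta\in(0,1/2]$. There are a law for the initial vector and a deterministic rule that maps the current vector and the new regret vector to a weight in $[1-\theta,1+\theta]$, with the following property. Take any sequence of $T$ games, fixed in advance, whose regret vectors $r_t(a)$ have norm at most $D$. With probability at least $1-\delta$, sampled regret matching with these weights satisfies
\[
\Big\|\Big(\sum_{s\le t}w_s\,r_s(a^s)\Big)_+\Big\|\le\frac{144\,D\,d\,\ln(8dT/\delta)}{\theta}\qquad\text{for all }t\le T.
\]
\end{theorem}

The rule and the proof are in Appendix~\ref{app:uniform}. The case $n=1$ is prediction with expert advice against an oblivious adversary, where exactly uniform weights force regret of order $\sqrt T$. For a fixed game, the theorem gives error $O(Dd\lambda/T)$. Compared with Theorem~\ref{thm:main}, this saves a factor $\sqrt\lambda$ and loses a factor $\sqrt d$.

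\subsection{Other Potentials and Sequential Games}

For $p\ge2$, \emph{polynomial regret matching} uses $R_+^{p-1}$ in place of $R_+$ in the scores (Cesa-Bianchi and Lugosi 2006). It gives a better bound on the largest regret.

\begin{corollary}\label{cor:p}
Run Algorithm~\ref{alg:main} with polynomial regret matching, $p=2+\lceil\ln d\rceil$, $\Phi(R)=\frac12\|R_+\|_p^2$ and $D=e\Delta\sqrt{p-1}$. With probability at least $1-\delta$, every coordinate of the average regret is at most $\tilde O(\Delta\min\{1/\sqrt T,\sqrt d/T\})$.
\end{corollary}

Zhang, Lerer, and Brown also asked about counterfactual regret minimization (CFR). In Pure CFR (Gibson 2014), each information set samples one action per iteration by regret matching.

\begin{corollary}\label{cor:cfr}
Consider an extensive-form game with perfect recall, payoffs in $[0,\Delta]$, $N$ information sets and $d$ pairs of an information set and an action. Run Pure CFR with exact expectations over chance and with the initialization and weights of Algorithm~\ref{alg:main}. With probability at least $1-\delta$, the output is an $\tilde O(\Delta d\sqrt N/T)$-CCE.
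\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Exact Line Search and Mixed Policies}

The lower bounds concern external regret matching in the setting of Zhang, Lerer, and Brown. The run starts from one joint action with weight $1$, and a player without positive regret plays uniformly. Let $\epsilon_T$ be the error after $T$ further iterations.

\begin{theorem}\label{thm:lower}
There is a $2\times2\times2$ game with payoffs in $[0,1]$ in which, for half of the initial joint actions, every sampled run satisfies the following.
\begin{enumerate}
\item[(a)] With greedy weights, $\epsilon_T\ge1/(14\sqrt T)$ for all $T\ge1$.
\item[(b)] With any infinite sequence of finite nonnegative weights, $\sum_T\epsilon_T=\infty$.
\end{enumerate}
Now suppose that each iteration adds the expected regret vector of the mixed policies.
\begin{enumerate}
\item[(c)] In matching pennies, with any nonnegative weights, $\epsilon_T\ge1/(261\sqrt T)$ for all $T\ge1$.
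\end{enumerate}
\end{theorem}

Part (a) shows that the earlier theorem is tight for its own algorithm, without the optional weight floor. It is an instance of the zigzagging known for Frank--Wolfe methods (Canon and Cullum 1968). Part (b) rules out running averages that converge at rate $T^{-1-c}$ for any $c>0$. Part (c) holds even for weights chosen in hindsight. It is consistent with the experiments of Zhang, Lerer, and Brown, where the clearest gains came under sampling. The proof is in Appendix~\ref{app:lower}.

\section{Conclusions and Future Work}

Choosing one scalar per iteration improves sampled regret matching from rate $O(1/\sqrt T)$ to $\tilde O(1/T)$ in every game. Our results are theoretical. We have not optimized the constants or run experiments.

We do not know whether the logarithms or the random initialization can be removed, or whether the analysis extends to regret matching with inertia. Sampling of chance moves also remains open. Theorem~\ref{thm:uniform} bounds the weighted regret in the sampled games, but weights that depend on chance outcomes can bias it relative to the true game.

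\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbadi, O.; Laraki, R.; and Mertikopoulos, P. 2026. Constant regret in general games via higher-order optimism. arXiv:2609.04113.

Alweiss, R.; Liu, Y. P.; and Sawhney, M. 2021. Discrepancy minimization via a self-balancing walk. \emph{STOC}.

Anagnostides, I.; Daskalakis, C.; Farina, G.; Fishelson, M.; Golowich, N.; and Sandholm, T. 2022. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. \emph{STOC}.

Anantharam, V.; and Tsoucas, P. 1989. A proof of the Markov chain tree theorem. \emph{Statist. Probab. Lett.}

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}

Brown, N.; and Sandholm, T. 2019. Solving imperfect-information games via discounted regret minimization. \emph{AAAI}.

Canon, M. D.; and Cullum, C. D. 1968. A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm. \emph{SIAM J. Control}.

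Cesa-Bianchi, N.; and Lugosi, G. 2006. \emph{Prediction, Learning, and Games}. Cambridge University Press.

Daskalakis, C.; Fishelson, M.; and Golowich, N. 2021. Near-optimal no-regret learning in general games. \emph{NeurIPS}.

Dwivedi, R.; Feldheim, O. N.; Gurel-Gurevich, O.; and Ramdas, A. 2019. The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}.

Gibson, R. 2014. \emph{Regret Minimization in Games and the Development of Champion Multiplayer Computer Poker-Playing Agents}. PhD thesis, University of Alberta.

Goldberg, P. W.; and Roth, A. 2016. Bounds for the query complexity of approximate equilibria. \emph{ACM Trans. Econ. Comput.}

Ha, J.; and Luo, H. 2026. Cautiously adaptive optimistic Hedge in general-sum games: Constant regret and (doubly) exponential improvement. arXiv:2611.41020.

Hart, S.; and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}.

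Hart, S.; and Nisan, N. 2018. The query complexity of correlated equilibria. \emph{Games Econ. Behav.}

Jiang, A. X.; and Leyton-Brown, K. 2015. Polynomial-time computation of exact correlated equilibrium in compact games. \emph{Games Econ. Behav.}

Liu, M.; Farina, G.; and Ozdaglar, A. 2026. Constant individual regret in general games. arXiv:2608.31166.

Liu, Y. P.; Sah, A.; and Sawhney, M. 2022. A Gaussian fixed point random walk. \emph{ITCS}.

Mertikopoulos, P.; Papadimitriou, C.; and Piliouras, G. 2018. Cycles in adversarial regularized learning. \emph{SODA}.

Papadimitriou, C. H.; and Roughgarden, T. 2008. Computing correlated equilibria in multi-player games. \emph{J. ACM}.

Peters, E. A. J. F.; and de With, G. 2012. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E}.

Syrgkanis, V.; Agarwal, A.; Luo, H.; and Schapire, R. E. 2015. Fast convergence of regularized learning in games. \emph{NeurIPS}.

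Tammelin, O. 2014. Solving large imperfect information games using CFR+. arXiv:1407.5042.

Zhang, B. H.; Anagnostides, I.; and Sandholm, T. 2025. Scale-invariant regret matching and online learning with optimal convergence. Preprint.

Zhang, H.; Lerer, A.; and Brown, N. 2022. Equilibrium finding in normal-form games via greedy regret minimization. \emph{AAAI}. arXiv:2204.04826.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. \emph{NeurIPS}.
\par}

\appendix

\section{Convergence Proof for Theorem~\ref{thm:main}}\label{app:main}

Divide all payoffs by $D$, so that $\|r(a)\|\le1$. Set
\[
\rho=6\sqrt{d\lambda},\qquad K=6\sqrt{\min\{T,d\lambda\}},\qquad \mu(dR)=\tau(R)e^{-\Phi(R)}\,dR.
\]
Since $d\ge2$, we have $\lambda\ge2$, $e^{-\lambda}\le\delta/(16T)$ and $4\rho\le12d\lambda$. Also $\|R^0\|\le1$. We will use the inequality $e^{-v}\le1-v/2$ for $v\in[0,1]$.

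\subsection{Properties of Regret Matching}

\begin{lemma}\label{lem:facts}
The following hold for all $R\in\mathbb R^d$ and $a\in A$.
\begin{enumerate}
\item[(i)] $\sum_{a'}\tau_{a'}(R)\ip{\nabla\Phi(R)}{r(a')}=0$.
\item[(ii)] $\tau_a(R+wr(a))=\tau_a(R)$ for all real $w$.
\item[(iii)] The map $w\mapsto\Phi(R+wr(a))$ is convex with a $1$-Lipschitz derivative, and $|\ip{\nabla\Phi(R)}{r(a)}|\le\|R_+\|$.
\item[(iv)] $\tau$ is a nonzero homogeneous polynomial in $R_+$ with nonnegative coefficients and degree at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=\nabla\Phi(R)=R_+$. Part (i) is Blackwell's condition. Fix $i$ and $a_{-i}$, and write $u(b)=u_i(b,a_{-i})$. In the external case, player $i$ contributes a multiple of $\sum_{b,c}y_{i,b}\,y_{i,c}\,(u(c)-u(b))=0$. In the internal case she contributes a multiple of $\sum_{b\ne c}\tau_{i,b}\,y_{i,b,c}\,(u(c)-u(b))$, which vanishes by the balance equations.

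For (ii) in the external case, $\tau_a$ involves only the coordinates $(i,a_i)$, where $r(a)$ is zero. In the internal case, $r(a)$ is supported on the coordinates $(i,a_i,c)$. These are edges leaving $a_i$, and a tree directed toward $a_i$ contains none of them.

Part (iii) holds because $R\mapsto R_+$ is monotone and $1$-Lipschitz. In (iv), the degree is $n$ in the external case and $\sum_i(|A_i|-1)$ in the internal case.
\end{proof}

We have $\tau(R^0)>0$, and (ii) gives $\tau(R^t)\ge\tau_{a^t}(R^{t-1})>0$. So the algorithm is well defined.

\begin{lemma}\label{lem:volume}
Let $B=\{R:\|R\|\le3T,\ \|R_+\|>\rho\}$. There is a number $c_0$ such that the law of $R^0$ is at most $c_0\mu$ and $c_0\mu(B)\le2e^{-16d\lambda}$.
\end{lemma}

\begin{proof}
On $[\eta,2\eta]^d$ we have $\Phi\le1/2$ and $\tau\ge\tau(\eta\one)$. So we may take $c_0=e^{1/2}\eta^{-d}/\tau(\eta\one)$. The set $B$ has volume at most $(6T)^d$. On $B$ we have $\Phi\ge18d\lambda$ and, by (iv), $\tau\le(3T/\eta)^d\tau(\eta\one)$. Hence
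\[
c_0\mu(B)\le e^{1/2}(6T/\eta)^d(3T/\eta)^de^{-18d\lambda}=e^{1/2}(72dT^2)^de^{-18d\lambda}.
\]
Finally, $72dT^2\le e^{2\lambda}$.
\end{proof}

\subsection{One Iteration}

Consider an iteration that starts at $R$, draws $a$ and $\xi$, and ends at $R'=R+wr(a)$. Write $\E_R$ for expectation over $a$ and $\xi$. Define
\[
g=\ip{\nabla\Phi(R)}{r(a)},\qquad z=(-g-\lambda)_+,\qquad
\gamma=G(0)-\min_{v\ge0}G(v),\qquad \kappa(R)=1+\frac{\E_R[z]}{\lambda}.
\]
Here $G'(0)=\lambda+g$, so $z>0$ exactly when $G$ initially decreases.

Let $w^*$ be the largest minimizer of $G$ on $[0,\infty)$. It exists because $G(v)\ge\lambda v$. Since $G'$ is $1$-Lipschitz,
\begin{equation}\label{eq:gain}
w\ge w^*\ge z\qquad\text{and}\qquad\gamma\ge z^2/2.
\end{equation}
If $z>0$, then $G'(w^*)=0$, so $G(w^*+1)\le G(w^*)+1/2$. Thus
\begin{equation}\label{eq:long}
z>0\ \text{ and }\ \xi\ge1/2\quad\Longrightarrow\quad w\ge1.
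\end{equation}

\begin{lemma}\label{lem:identity}
For every measurable $F\ge0$,
\[
\int\E_R\big[e^{\gamma}F(R',w)\big]\,\mu(dR)=\int\kappa(R')\int_0^\infty\lambda e^{-\lambda w}F(R',w)\,dw\ \mu(dR').
\]
\end{lemma}

\begin{proof}
Fix $R$ and $a$. We have $G'\le0$ on $(0,w^*)$ and $G'>0$ on $(w^*,\infty)$. The weight is the solution $w>w^*$ of $G(w)-G(w^*)=\xi$. Its density on $(0,\infty)$ is therefore
\[
G'(w)_+\,e^{G(w^*)-G(w)}=\big(\lambda+\ip{\nabla\Phi(R')}{r(a)}\big)_+\,e^{\Phi(R)-\gamma-\Phi(R')-\lambda w}.
\]
So the left side of the claim equals
\[
\sum_a\int_0^\infty\!\!\int\tau_a(R)\,\big(\lambda+\ip{\nabla\Phi(R')}{r(a)}\big)_+\,e^{-\Phi(R')-\lambda w}F(R',w)\,dR\,dw.
\]
By (ii), we may replace $\tau_a(R)$ by $\tau_a(R')$. For fixed $a$ and $w$ the map $R\mapsto R'$ is a translation, so we may integrate over $R'$ instead of $R$. The identity $v_+=v+(-v)_+$ and (i) then give
\[
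\sum_a\tau_a(R')\big(\lambda+\ip{\nabla\Phi(R')}{r(a)}\big)_+=\lambda\,\tau(R')\,\kappa(R').\qedhere
\]
\end{proof}

If $\gamma$ were always $0$ and $\kappa$ always $1$, the lemma would say that $\mu$ is invariant. The next two lemmas account for these factors. Let $\chi(w)=e^2$ for $w\ge1$ and $\chi(w)=1$ otherwise. With $\gamma_s$ the value of $\gamma$ at iteration $s$, put
\[
M_0=1,\qquad M_t=\prod_{s=1}^t\frac{e^{\gamma_s}\chi(w_s)}{\kappa(R^{s-1})}.
\]

\begin{lemma}\label{lem:upper}
For $0\le t\le T$ and measurable $F\ge0$, we have $\E[M_tF(R^t)]\le e\,c_0\int\kappa F\,d\mu$.
\end{lemma}

\begin{proof}
Let $\bar\chi=\int_0^\infty\lambda e^{-\lambda w}\chi(w)\,dw=1+(e^2-1)e^{-\lambda}\le1+1/T$. We prove the bound with $\bar\chi^{\,t}$ in place of $e$, by induction on $t$. For $t=0$ it follows from Lemma~\ref{lem:volume} and $\kappa\ge1$. For $t\ge1$, let $H(R)=\E_R[e^\gamma\chi(w)F(R')]$. The induction hypothesis and Lemma~\ref{lem:identity} give
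\[
\E[M_tF(R^t)]=\E\Big[M_{t-1}\frac{H(R^{t-1})}{\kappa(R^{t-1})}\Big]\le\bar\chi^{\,t-1}c_0\int H\,d\mu=\bar\chi^{\,t}c_0\int\kappa F\,d\mu.\qedhere
\]
\end{proof}

Let $\sigma$ be the first time $t$ with $\|R^t_+\|>\rho$, or $\infty$ if there is none.

\begin{lemma}\label{lem:lower}
$\Pr[M_{\min\{\sigma,T\}}<e^{-4\rho}]\le e^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $\beta=\lambda/(4\rho)$, and consider an iteration with $\|R_+\|\le\rho$. Put $v=\beta z/\lambda=z/(4\rho)$. By (iii), $v\le1/4$. We claim that for each $a$,
\[
\E_\xi\big[(e^\gamma\chi(w))^{-\beta}\big]\le1-v.
\]
The integrand is always at most $1$, which settles the case $z=0$. If $z>0$, then by \eqref{eq:gain} and \eqref{eq:long}, with probability at least $e^{-1/2}>1/2$,
\[
\beta\ln\big(e^\gamma\chi(w)\big)\ge\beta(z^2/2+2)\ge2\beta z=2\lambda v\ge4v.
\]
The expectation is then at most $\frac12+\frac12e^{-4v}\le1-v$, as claimed.

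Also $\kappa(R)^\beta\le\exp(\E_R[v])$. Therefore
\[
\E_R\Big[\Big(\frac{\kappa(R)}{e^\gamma\chi(w)}\Big)^{\beta}\Big]\le e^{\E_R[v]}\,(1-\E_R[v])\le1.
\]
So $M_{\min\{\sigma,t\}}^{-\beta}$ is a nonnegative supermartingale that starts at $1$. Markov's inequality bounds the probability in the statement by $e^{-4\rho\beta}=e^{-\lambda}$.
\end{proof}

\subsection{Completing the Proof}

We must show that $\epsilon(\bar\pi)\le96K\lambda/T$. The error never exceeds $1$, so we may assume $T\ge96K\lambda$.

\paragraph{The positive regrets stay small.}
Let $\mathcal E$ be the event $\sum_t\xi_t\le3T$. Since $\E[e^{\xi_t/2}]=2$, it fails with probability at most $2^Te^{-3T/2}\le e^{-\lambda}$. The choice of $w_t$ gives $\Phi(R^t)+\lambda w_t\le\Phi(R^{t-1})+\xi_t$. So on $\mathcal E$, for all $t\le T$,
\[
\Phi(R^t)+\lambda\sum_{s\le t}w_s\le\tfrac12+3T.
\]
It follows that $\|R^t_+\|\le3\sqrt T$ and $\|R^t\|\le1+\sum_{s\le t}w_s\le3T$.

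Suppose that $\mathcal E$ holds, that $\sigma=t\le T$, and that $M_t\ge e^{-4\rho}$. Then $R^t\in B$, so $e^{4\rho}M_t\one_B(R^t)\ge1$. On $B$ we have $\kappa\le3T$ by (iii). By Lemmas~\ref{lem:upper} and~\ref{lem:volume}, the probability that this happens for some $t$ is at most
\[
\sum_{t=1}^Te^{4\rho}\,\E[M_t\one_B(R^t)]\le T\,e^{12d\lambda}\cdot e\cdot3T\cdot2e^{-16d\lambda}\le17\,T^2e^{-4d\lambda}\le\delta/4.
\]
Together with Lemma~\ref{lem:lower}, this shows that the event
\[
\mathcal K=\{\|R^t_+\|\le K\text{ for all }t\le T\}
\]
fails with probability at most $\delta/4+2e^{-\lambda}$.

\paragraph{The total weight is large.}
Consider an iteration with $\|R_+\|\le K$, and let $Y=\min\{\lambda w,K\}$. We claim that for each $a$,
\begin{equation}\label{eq:weight}
\E_\xi[Y]\ge\frac1{24}\Big(1-\frac g{2\lambda}\Big).
\end{equation}
\begin{itemize}
\item If $g>2\lambda$, the right side is negative.
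\item If $|g|\le2\lambda$, then $G'(s)\le3\lambda+s$ for $s\ge0$. So $G$ rises by less than $1$ on any subinterval of $[0,1/(4\lambda)]$. Thus $\xi\ge1$ implies $w\ge1/(4\lambda)$, and $\E_\xi[Y]\ge1/(4e)\ge1/12$.
\item If $g<-2\lambda$, then \eqref{eq:gain} gives $\lambda w\ge\lambda|g|/2\ge|g|$. Also $|g|\le K$ by (iii). So $Y\ge|g|\ge1+|g|/(2\lambda)$.
\end{itemize}
By (i), $\E_R[g]=0$, so \eqref{eq:weight} gives $\E_R[Y]\ge1/24$. Hence $\E_R[e^{-Y/K}]\le1-1/(48K)$. Conditioning on one iteration at a time yields $\E[\one_{\mathcal K}\exp(-\sum_tY_t/K)]\le e^{-T/(48K)}$. Therefore
\[
\Pr\Big[\mathcal K\text{ and }\sum_tY_t<T/96\Big]\le e^{-T/(96K)}\le e^{-\lambda}.
\]

\paragraph{Conclusion.}
With probability at least $1-\delta/4-3e^{-\lambda}\ge1-\delta$, we have both $\|R^T_+\|\le K$ and $\sum_tw_t\ge T/(96\lambda)$. Coordinatewise, $\sum_tw_tr^t=R^T-R^0\le R^T$. So $\epsilon(\bar\pi)\le96K\lambda/T$. \qed

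\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Keep the normalization, the law of $R^0$ and the notation of Appendix~\ref{app:main}. Put $h=\theta/(4\rho)$. We construct weights in $[(1-\theta)h,(1+\theta)h]$ and divide them by $h$ at the end. Regret matching is invariant under scaling of $R$, so this only rescales the initial vector.

\paragraph{The rule.}
If $\|R_+\|>\rho$, take $w=h$. Otherwise let $r$ be the new regret vector, let $f(s)=\Phi(R+sr)$, and take the solution $w\in[(1-\theta)h,(1+\theta)h]$ of
\begin{equation}\label{eq:rule}
\int_0^we^{f(w)-f(s)}\,ds=h.
\end{equation}
For $s\in[0,2h]$ we have $\|(R+sr)_+\|\le2\rho$, so $|f'(s)|\le\theta/(2h)$. At $w=(1-\theta)h$, the integral is at most $(1-\theta)he^{\theta/2}\le h$. At $w=(1+\theta)h$, Jensen's inequality shows that it is at least $we^{-\theta w/(4h)}\ge(1+\theta)he^{-\theta/2}\ge h$. So a solution exists.

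\paragraph{Transport of $\mu$.}
Let $r\ne0$. Parametrize a line parallel to $r$ as $s\mapsto Q+sr$. Let $f(s)$ now denote $\Phi(Q+sr)$, and let $P$ be a primitive of $e^{-f}$. For a step from $s$ to $s'=s+w$, equation \eqref{eq:rule} reads
\[
P(s)=P(s')-he^{-f(s')}.
\]
The derivative of the right side is $e^{-f(s')}(1+hf'(s'))$. This is positive on the interval in which the line meets the convex set $C=\{R:\|R_+\|\le2\rho\}$. Hence the solution is unique, the map $s\mapsto s'$ is increasing, and
\[
e^{-f(s)}\,ds=e^{-f(s')}\big(1+hf'(s')\big)\,ds'.
\]
Take $r=r_t(a)$ and multiply by $\tau_a$, which is constant on the line by Lemma~\ref{lem:facts}(ii). Integrate over parallel lines and sum over $a$. For measurable $F\ge0$ this gives
\[
\int_{\|R_+\|\le\rho}\E_R[F(R')]\,\mu(dR)\le\sum_a\int_C\tau_a(R')e^{-\Phi(R')}\big(1+h\ip{\nabla\Phi(R')}{r_t(a)}\big)F(R')\,dR'.
\]
Terms with $r_t(a)=0$ satisfy the same bound, because then $R'=R$. By Lemma~\ref{lem:facts}(i), the right side equals $\int_CF\,d\mu$.

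\paragraph{Conclusion.}
The measure $\mu$ does not depend on the game. By induction, the law of $R^t$ restricted to the event $\{\sigma\ge t\}$ is therefore at most $c_0\mu$. Also $\|R^t\|\le1+2hT\le3T$. Lemma~\ref{lem:volume} gives $\Pr[\sigma\le T]\le Tc_0\mu(B)\le\delta$. Outside this event, $\|(R^t-R^0)_+\|\le\rho$ for all $t\le T$. Undoing both scalings gives the bound $D\rho/h=144Dd\lambda/\theta$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:p}]
Use the $\ell_p$ norm throughout Appendix~\ref{app:main}. Since $d^{1/p}\le e$, the normalized regret vectors have norm at most $1/\sqrt{p-1}$.

The gradient of $\Phi$ is a multiple of $R_+^{p-1}$, so parts (i) and (ii) of Lemma~\ref{lem:facts} hold with the same proofs. Part (iii) follows from H\"older's inequality and the bound $(p-1)\|r\|_p^2$ on the second derivative of $\Phi$ along $r$ (Cesa-Bianchi and Lugosi 2006, proof of Corollary~2.1). In part (iv), the degree is now at most $d'=(p-1)d$.

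In Lemma~\ref{lem:volume}, the factor $(72dT^2)^d$ therefore becomes at most $(72dT^2)^{d'}$. Keep $\lambda$ and $\eta$, and replace $d\lambda$ by $d'\lambda$ everywhere else. The rest of the proof is unchanged. It bounds the $\ell_p$ norm of the positive average regret, and hence each coordinate, by $576D\lambda\sqrt{\min\{T,d'\lambda\}}/T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cfr}]
Form a normal-form game with one player for each information set $I$ that has at least two actions. Her payoff at a pure profile is the counterfactual value of $I$ for its owner, which lies in $[0,\Delta]$. Her external regrets are the immediate counterfactual regrets at $I$. So Pure CFR is sampled regret matching in this game, and Theorem~\ref{thm:main} applies with $D=\Delta\sqrt d$.

A player's average regret in the original game is at most the sum, over her information sets, of the largest positive average immediate regret (Zinkevich et al.\ 2007, Theorem~3). This extends to weighted averages by repeating iterates and taking limits. By Cauchy--Schwarz, the sum is at most $\sqrt N\,\epsilon(\bar\pi)$.
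\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Label the actions of matching pennies by $\mathbb Z_4$. Player 1 owns $0$ and $2$, and player 2 owns $1$ and $3$. Action $k+1$ beats action $k$. The winner gets $1$ and the loser gets $0$. The joint action $a_{(k)}=\{k+2,k+3\}$ has regret vector $e_k-e_{k+1}$. So the accumulated regrets $R=(R_0,\dots,R_3)$ always sum to zero, and
\begin{equation}\label{eq:norm}
\|R\|\le\|R\|_1=2\|R_+\|_1\le4\|R_+\|.
\end{equation}

\paragraph{The three-player game.}
Player 3 gets $1/2$ for \emph{in} and $0$ for \emph{out}. If she is in, the others play matching pennies. If she is out, they both get $0$. Suppose she is out in the initial joint action. From then on her only positive regret is $1/2$, for \emph{in}, so she always plays \emph{in}. Let $V_k$ be the total weight given to $a_{(k)}$. Then
\[
R_k=V_k-V_{k-1},\qquad W=1+\sum_kV_k,\qquad \epsilon^2=S/W^2,\quad\text{where }S=\tfrac14+\|R_+\|^2.
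\]
In particular, $\epsilon\ge1/(2W)$.

\paragraph{Part (a).}
Under greedy weights the error never increases, so it is at most $1/2$. The objective tends to $1$ as $w\to\infty$, so its minimum is attained. Suppose that $a_{(k)}$ receives a positive weight, and use primes for the new values. The first-order condition is
\begin{equation}\label{eq:foc}
(R'_k)_+-(R'_{k+1})_+=S'/W'.
\end{equation}

We first show that $U=\max_jR_j$, which starts at $0$, never exceeds $1/2$. The regrets $R_k$ and $R_{k+1}$ are not both positive. If they were, sampling $a_{(k)}$ would require $R_{k+2},R_{k+3}>0$ as well, and the four could not sum to zero. So $R'_k+R'_{k+1}=R_k+R_{k+1}\le U$. If $U'>U$, then $U'=R'_k$ and $R'_{k+1}<0$. At most three coordinates are positive, so \eqref{eq:foc} gives
\[
U'=S'/W'=\epsilon'\sqrt{S'}\le\tfrac12\sqrt{\tfrac14+3U'^2}.
\]
Hence $U'\le1/2$. It follows that $S\le1$ at all times.

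Now suppose that the step raises $\max_jV_j$ from $v$ to $v'$. Then $R'_k\ge v'-v$ and $R'_{k+1}<0$, so \eqref{eq:foc} gives $v'-v\le1/W'\le1/v'$. Thus $v'^2-v^2\le2$. After $T$ iterations, $W\le1+4\sqrt{2T}\le7\sqrt T$, and so $\epsilon_T\ge1/(14\sqrt T)$.

\paragraph{Part (b).}
By \eqref{eq:norm}, $2w_t=\|R^t-R^{t-1}\|_1\le4W_t(\epsilon_t+\epsilon_{t-1})$. If $\sum_t\epsilon_t$ were finite, then $\sum_tw_t/W_t$ would be finite. The product $1/W_T=\prod_{t\le T}(1-w_t/W_t)$ would then have a positive limit. Since $\epsilon_T\ge1/(2W_T)$, this is a contradiction.

\paragraph{Part (c).}
Return to the two-player game. By symmetry, assume $R^0=e_0-e_1$. Write $y^t=R^t_+$. With mixed policies, each player's new regret vector is orthogonal to her part of $y^{t-1}$. For real $s$ and $s'$,
\[
(s'_+)^2-(s_+)^2-2s_+(s'-s)\ge(s'_+-s_+)^2.
\]
So the norm of each player's part of $y^t$ is nondecreasing, and $\sum_t\|y^t-y^{t-1}\|^2\le\|y^T\|^2$. In particular $\|y^t\|\ge1$, and
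\[
L:=\sum_{t=1}^T\|y^t-y^{t-1}\|\le\sqrt T\,\|y^T\|.
\]

Consider iteration $t$, and write $y=y^{t-1}$. Let $x_k$ be the probability of action $k$. Call $\alpha_1=x_0-x_2$ and $\alpha_2=x_1-x_3$ the players' biases. The expected regret vector is
\[
r=(-x_2\alpha_2,\ x_3\alpha_1,\ x_0\alpha_2,\ -x_1\alpha_1).
\]
Define the linear map $J$ by $(Jy)_k=y_{k-1}-y_{k+1}$. It has norm at most $2$, and
\[
\ip{Jy}{r}=(y_0+y_2)\alpha_1^2+(y_1+y_3)\alpha_2^2\ge0.
\]
Take the player with the larger sum of positive regrets. That sum is at least $\|y\|/2$. If her bias is at least $1/2$ in absolute value, then $\ip{Jy}{r}\ge\|y\|/8$.

Otherwise both of her regrets are positive, and both of her probabilities exceed $1/4$. Her opponent then has a negative regret, since the four sum to zero. The opponent also has a positive regret. Indeed, player 1 always has one. If player 2 has none, then he has played uniformly throughout, so player 1 still has regrets $(1,0)$ and bias $1$, which is not the present case. The opponent therefore plays a pure action. One of her positive regrets then grows by at least $w_t/4$.

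Let $\hat y^t=y^t/\|y^t\|$. In both cases,
\[
w_t\le8\ip{J\hat y^{t-1}}{R^t-R^{t-1}}+4\|y^t-y^{t-1}\|.
\]
Summation by parts, together with \eqref{eq:norm} and $\|\hat y^t-\hat y^{t-1}\|\le2\|y^t-y^{t-1}\|/\|y^t\|$, gives
\begin{align*}
\sum_{t=1}^T\ip{J\hat y^{t-1}}{R^t-R^{t-1}}
&=\ip{J\hat y^T}{R^T}-\ip{J\hat y^0}{R^0}-\sum_{t=1}^T\ip{J(\hat y^t-\hat y^{t-1})}{R^t}\\
&\le16\|y^T\|+16L.
\end{align*}
So the total weight satisfies $W_T\le1+128\|y^T\|+132L\le261\sqrt T\,\|y^T\|$. Hence $\epsilon_T=\|y^T\|/W_T\ge1/(261\sqrt T)$. \qed

\end{document}
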